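# Limits of Gaussian-likelihood estimation of non-symmetric rank-one matrices in structured noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank-one signal is observed in rectangular rotationally invariant noise, of unit variance and with no singular value above the bulk, and is estimated with a Gaussian likelihood. Fu et al. analyzed the resulting posterior mean for the spherical prior. We bound what can be gained by optimizing over *all* priors on matrices and all postulated signal-to-noise ratios (SNRs), in the high-dimensional limit. For spherical signals at non-critical SNR, the best error is exactly that of optimally rescaled PCA. For centered sub-Gaussian signals, no prior beats the zero estimator below a fraction of the spectral threshold that does not depend on the noise. For i.i.d. entries we find the largest such fraction, which is $4/\pi^2$ in the Rademacher case. For Rademacher signals at large SNR $\lambda_*$, the best error is $e^{-(1+o(1))\lambda_*/2}$ for every noise spectrum. The Bayes-optimal exponent is strictly larger unless the spectrum is that of a Gaussian matrix. The lower bounds come from couplings of the data with itself, and also cover least squares with non-convex penalties.

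## I. Introduction and set-up

When the law of the noise is unknown, a Gaussian likelihood is the usual default. Mismatched rank-one estimation has been analyzed for noise with independent entries [2], [3], for symmetric rotationally invariant noise [4], and by Fu et al. [1] for rectangular rotationally invariant noise. The last work postulates a spherical prior and derives a conjectural formula for the mean-square error (MSE). It finds numerically that rescaled principal component analysis (PCA) does better, and asks for a comparison with the Bayes-optimal error. Meanwhile, message passing algorithms that exploit the noise spectrum have been designed [5], [6], and there is now a replica prediction for the rectangular Bayes-optimal error [7].

These analyses of mismatch concern particular postulated priors. They leave open whether a deliberately wrong prior, perhaps dependent or of high rank, could offset the wrong likelihood. We study the best error over all priors. We obtain *(i)* its exact value for spherical signals at non-critical SNR, *(ii)* a lower bound on its threshold for sub-Gaussian signals, with the optimal constant for i.i.d. entries, and *(iii)* its exact high-SNR exponent for Rademacher signals.

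The closest results in spirit are the barriers for convex penalties in regression [8], [9], and Lapidoth's theorem that nearest-neighbor decoding of Gaussian codebooks gains nothing from non-Gaussian noise [10]. Unlike in [8], [9], our penalties and priors are arbitrary, and we use no state evolution.

**Model.** Let $n\le m$ with $n/m\to\alpha\in(0,1]$. The data are
$$
Y=\theta X+Z,\qquad X=uv^{\mathsf T},\qquad \theta=\sqrt{\lambda_*}>0, \tag{1}
$$
where $u\in\mathbb R^n$, $v\in\mathbb R^m$ and $Z$ are independent, and $\mathbb E\|u\|^2=\mathbb E\|v\|^2=1$. The vectors of [1] are $\sqrt n\,u$ and $\sqrt m\,v$. The signals are *spherical* if $u,v$ are uniform on the unit spheres. They are *i.i.d.* if $\sqrt n\,u$ and $\sqrt m\,v$ have i.i.d. entries with centered unit-variance laws $P_u,P_v$, and *Rademacher* if these laws are uniform on $\{\pm1\}$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|A\|_{L^2}=(\mathbb E\|A\|^2)^{1/2}$, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The letter $G$ denotes a standard Gaussian variable. Throughout, we assume the following of the noise.

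- $UZV^{\mathsf T}$ has the law of $Z$ for all orthogonal $U,V$.
- Its empirical singular law converges weakly, almost surely, to a compactly supported $\mu$ with $\int t^2\mu(dt)=1$.
- $\sigma_1(Z)\to\bar\gamma:=\max\operatorname{supp}\mu$ almost surely and in $L^2$.

For i.i.d. $\mathcal N(0,1/m)$ entries, $\mu$ is denoted by $\mu_{\rm G}$. The error of an estimator $M$ is $\mathrm{MSE}_n(M)=\frac12\mathbb E\|X-M(Y)\|^2$, so the zero estimator has error $1/2$. The minimum over all estimators is $\mathrm{MMSE}_n$.

## II. Mismatched Bayes estimators with an arbitrary prior

For a probability measure $Q$ on $\mathbb R^{n\times m}$ and a postulated SNR $\lambda>0$, let
$$
M_{Q,\lambda}(Y)=\frac{\int S\,e^{-\frac m2\|Y-\sqrt\lambda S\|^2}Q(dS)}{\int e^{-\frac m2\|Y-\sqrt\lambda S\|^2}Q(dS)},
\qquad
\mathcal R_n=\inf_{Q,\lambda}\mathrm{MSE}_n(M_{Q,\lambda}).
$$
The estimator of [1] is the case where $Q$ is the law of a spherical spike. In $\mathcal R_n$, both $Q$ and $\lambda$ may depend on $n$ and on the true model.

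Let $\mathcal C_n$ be the class of Borel maps $M$ such that $M(A)\in\partial F(A)$ for all $A$, for some convex $F:\mathbb R^{n\times m}\to\mathbb R$. It contains $M_{Q,\lambda}$, which is the gradient of
$$
F(A)=\frac1{m\sqrt\lambda}\ln\int e^{m\sqrt\lambda\langle S,A\rangle-m\lambda\|S\|^2/2}\,Q(dS).
$$
It also contains every Borel choice of a minimizer of $\|A-\sqrt\lambda S\|^2+\mathrm{pen}(S)$, whatever the penalty. In that case $F$ is a maximum of affine functions. Both facts are classical; see [11]. **All our lower bounds on $\mathcal R_n$ hold for the whole class $\mathcal C_n$.**

**Definitions.** For $z>\bar\gamma$, the D-transform of [12] can be written as
$$
D(z)=\frac{(1+w(z))(1+\alpha w(z))}{z^2},\qquad w(z)=\int\frac{t^2}{z^2-t^2}\,\mu(dt). \tag{2}
$$
Put $\bar h=D(\bar\gamma^+)\in(0,\infty]$. Let $\bar\nu(s)=D^{-1}(s^{-2})$ if $s^2>1/\bar h$, and $\bar\nu(s)=\bar\gamma$ otherwise. This is the limiting top singular value for a spike of strength $s$ (Appendix A). The spectral, or BBP, threshold is $\lambda_*=1/\bar h$.

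We call $u$ *$\kappa_u$-dominated* if it can be coupled with $g\sim\mathcal N(0,\kappa_{u,n}^2I_n/n)$ so that $\mathbb E[g\mid u]=u$, where $\kappa_{u,n}\to\kappa_u$. By Strassen's theorem [13], this means that $u$ is below $g$ in the convex order. We define $\kappa_v$ in the same way and put $\kappa=\kappa_u\kappa_v$. There are three main cases.

- A spherical $u$ has $\kappa_u=1$: take $u=g/\|g\|$ with $\mathbb E\|g\|=1$.
- For a centered law $P$ with quantile function $q_P$, let $H_P(p)=\int_{1-p}^1q_P$. Centered laws satisfy $P\le P'$ in the convex order if and only if $H_P\le H_{P'}$ [14, Thm. 3.A.5]. Coupling coordinate by coordinate, i.i.d. signals are dominated with constant
$$
\kappa(P)=\sup_{0<p<1}\frac{H_P(p)}{H_{\mathcal N(0,1)}(p)}. \tag{3}
$$
If $P$ has two atoms, $H_P$ has two linear pieces and vanishes at $0$ and $1$. Since $H_{\mathcal N(0,1)}$ is concave, the supremum is attained at the corner $p=P((0,\infty))$. In particular, $\kappa(P)=\sqrt{\pi/2}$ for the Rademacher law.
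- Suppose $u$ is centered and $\mathbb P(\sqrt n|\langle a,u\rangle|>cx)\le2e^{-x^2/2}$ for all unit vectors $a$ and all $x\ge0$. Then $u$ is $Cc$-dominated for a universal $C$ [15, Cor. 1.2]. The entries need not be independent.

### A. Threshold and optimal error

**Theorem 1 (Lower bound for all priors).** *For dominated signals,*
$$
\liminf_{n\to\infty}\mathcal R_n\ge\frac12(1-\rho^2),\qquad
\rho=\inf_{s>\theta}\frac{\bar\nu(\kappa s)-\bar\gamma}{s-\theta}.
$$
*In particular, $\mathcal R_n\to1/2$ if $\lambda_*\bar h<\kappa^{-2}$.*

For the signals considered in [1], we can compute the limit.

**Theorem 2 (Spherical signals).** *For spherical signals and $\lambda_*\bar h\ne1$,*
$$
\lim_{n\to\infty}\mathcal R_n=\frac12(1-J^2),\qquad J=\bar\nu'(\theta).
$$

Here $J$ is the limiting overlap of the top singular pair with $X$ [12]. The right side is therefore the error of the estimator called OptSpec in [1]. The ordering seen numerically there holds for every prior and every postulated SNR, and the infimum closes the gap exactly.

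The next result shows that the constant in Theorem 1 cannot be improved. It also identifies the threshold, to leading order, for every noise whose spectral edge is large.

**Theorem 3 (Sharpness).** *Consider i.i.d. signals with $\kappa=\kappa(P_u)\kappa(P_v)<\infty$. Take any sequence of noise models and SNRs, with $\alpha$ fixed, such that $\bar\gamma\to\infty$ and $\theta/\bar\gamma\to\tau\in(0,\infty)$. Along this sequence:*

1. *If $\tau<1/\kappa$, then $\liminf_n\mathcal R_n\to1/2$.*
2. *If $\tau>1/\kappa$, then $\limsup_n\mathcal R_n$ is eventually bounded away from $1/2$.*
3. *If $\tau>1/\kappa$ and $P_u,P_v$ each have two atoms, then $\limsup_n\mathcal R_n\to0$.*

*Moreover, for every $c>\kappa^{-2}$ there is a noise model with connected spectrum for which $\limsup_n\mathcal R_n<1/2$ at $\lambda_*\bar h=c$.*

For Rademacher signals, the optimal fraction of the BBP threshold is thus $4/\pi^2$. The proof of Theorem 3 is in Appendix B. It postulates two-valued vectors, whatever the true laws are.

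### B. From couplings to the mean-square error

Upper bounds on $\mathcal R_n$ come from the zero-temperature limit.

**Lemma 1.** *Let $\mathcal S$ be a compact set of matrices of equal norm. Let $\hat S$ be a maximizer of $\langle S,Y\rangle$ over $\mathcal S$, chosen farthest from $X$ in case of ties. Then $\mathcal R_n\le\frac12\mathbb E\|X-\hat S\|^2$. Moreover, with $F(A)=\max_{S\in\mathcal S}\langle S,A\rangle$ and any $s<\theta$,*
$$
\langle\hat S,X\rangle\ge\frac{F(Z+\theta X)-F(Z+sX)}{\theta-s}. \tag{4}
$$

*Proof.* Take $Q$ with support $\mathcal S$, and let $\lambda\to\infty$ at fixed $n$. The posterior is proportional to $e^{m\sqrt\lambda\langle S,Y\rangle}Q(dS)$, so it concentrates near the maximizers. Jensen's inequality and the reverse Fatou lemma give the first claim. The second is a rearrangement of $F(Z+sX)\ge\langle\hat S,Z+sX\rangle$. ∎

For lower bounds, we move the data in the direction of the signal, on average, without changing their law. The next lemma uses the easy direction of the duality for barycentric transport costs [16].

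**Lemma 2.** *Suppose that $Y'$ has the law of $Y$, and that $\mathbb E[Y'-Y\mid u,v,Z]=\varepsilon X+R$ with $\varepsilon>0$. Then every $M\in\mathcal C_n$ with finite error satisfies*
$$
\mathbb E\langle M(Y),X\rangle\le\frac{\|R\|_{L^2}}{\varepsilon}\,\|M(Y)\|_{L^2},
\qquad
\mathrm{MSE}_n(M)\ge\frac12\Big(1-\frac{\|R\|_{L^2}^2}{\varepsilon^2}\Big). \tag{5}
$$

*Proof.* By convexity, $F(Y')-F(Y)\ge W:=\langle M(Y),Y'-Y\rangle$, and $W$ is integrable. Let $F_K$ be $F$ clipped to $[-K,K]$. The variables $F_K(Y')-F_K(Y)$ have mean zero, are at least $-|W|$, and converge to $F(Y')-F(Y)$ as $K\to\infty$. Fatou's lemma gives
$$
0\ge\mathbb EW=\mathbb E\langle M(Y),\varepsilon X+R\rangle .
$$
Cauchy–Schwarz yields the first inequality. For the second, expand the square in the MSE and minimize over the value of $\|M(Y)\|_{L^2}$. ∎

The main step is that a rotationally invariant spike can be weakened by an approximate martingale move. The only cost is the displacement of the *top* singular value. Outliers elsewhere in the spectrum cost nothing.

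**Lemma 3.** *Let $g,g'$ be rotationally invariant vectors, with $g,g',Z$ independent and $\|g\|\|g'\|\to c$ in $L^2$. For $s>t\ge0$, put $A=Z+s\,gg'^{\mathsf T}$ and $B=Z+t\,gg'^{\mathsf T}$. From $A$ and independent randomness one can generate a matrix $B'$ with the law of $B$ such that*
$$
\limsup_{n\to\infty}\big\|\mathbb E[B'\mid A]-A\big\|_{L^2}\le\bar\nu(cs)-\bar\nu(ct).
$$

*Proof.* Let $a,b\in\mathbb R^n$ be the ordered singular values of $A,B$. Let $\mathcal K(b)$ be the convex hull of the signed permutations of $b$. For $\xi\in\mathbb R^n$, let $\xi^\downarrow$ list the $|\xi_i|$ in decreasing order. The support function of $\mathcal K(b)$ is $\langle\xi^\downarrow,b\rangle$, and $\langle\xi,a\rangle\le\langle\xi^\downarrow,a\rangle$. Hence
$$
\delta_n:=\operatorname{dist}(a,\mathcal K(b))
=\max_{\|\xi\|\le1}\big(\langle\xi,a\rangle-\langle\xi^\downarrow,b\rangle\big)
\le\max_{\|\xi\|\le1}\langle\xi^\downarrow,a-b\rangle .
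$$
We have $\xi_i^\downarrow\le i^{-1/2}$. Mirsky's inequality (Appendix A) gives $\sum_i|a_i-b_i|\le(s-t)\|g\|\|g'\|$. So, for each fixed $k$,
$$
\delta_n\le\sum_{i\le k}|a_i-b_i|+\frac{(s-t)\|g\|\|g'\|}{\sqrt k}.
$$
By (9) in Appendix A, the sum tends in probability to $\bar\nu(cs)-\bar\nu(ct)$. Also $\delta_n\le(s-t)\|g\|\|g'\|$, so $\delta_n^2$ is uniformly integrable. Letting $n\to\infty$ and then $k\to\infty$ gives $\limsup_n\|\delta_n\|_{L^2}\le\bar\nu(cs)-\bar\nu(ct)$.

Given $(a,b)$, draw a signed permutation $b'$ of $b$ whose mean is the point of $\mathcal K(b)$ nearest to $a$. To make this measurable, use the representing probability vector of least Euclidean norm. With independent Haar matrices $U,V$ and rectangular diagonal matrices, set
$$
\tilde A=U\operatorname{diag}(a)V^{\mathsf T},\qquad \tilde B=U\operatorname{diag}(b')V^{\mathsf T}.
$$
Both $A$ and $B$ are invariant under left and right orthogonal transformations, so $\tilde A,\tilde B$ have their respective laws. The matrix $\mathbb E[\tilde B-\tilde A\mid U,V,a,b]$ has norm $\delta_n$. By Jensen's inequality, $\|\mathbb E[\tilde B\mid\tilde A]-\tilde A\|_{L^2}\le\|\delta_n\|_{L^2}$. Generate $B'$ from $A$ using the conditional law of $\tilde B$ given $\tilde A$. ∎

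*Proof of Theorem 1.* Couple $u$ with $g$ and $v$ with $g'$ as in the definition of domination, with $(u,g)$, $(v,g')$ and $Z$ independent. Then $\mathbb E[gg'^{\mathsf T}\mid u,v,Z]=X$, and $\|g\|\|g'\|\to\kappa$ in $L^2$. Apply Lemma 3 with $t=0$ and average over $(g,g')$. For each $s>0$, this gives a matrix $Z'$ with the law of $Z$ such that
$$
\mathbb E[Z'\mid u,v,Z]=Z+sX+R,\qquad\limsup_n\|R\|_{L^2}\le\bar\nu(\kappa s)-\bar\gamma. \tag{6}
$$
Let $X'$ be an independent copy of $X$, and put $Y'=Z'+\theta X'$. Then $Y'$ has the law of $Y$. Since $\mathbb EX'=0$,
$$
\mathbb E[Y'-Y\mid u,v,Z]=(s-\theta)X+R.
$$
Lemma 2 gives the bound. If $\lambda_*\bar h<\kappa^{-2}$, some $s>\theta$ has $\bar\nu(\kappa s)=\bar\gamma$, so $\rho=0$. The prior $Q=\delta_0$ attains $1/2$. ∎

*Proof of Theorem 2.* Apply Lemma 3 with $(g,g')=(u,v)$ and $s>t=\theta$. Then apply Lemma 2 with $Y'=B'$ and $\varepsilon=s-\theta$. Letting $s\downarrow\theta$ gives the lower bound.

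For the upper bound, apply (4) to the set of unit-norm rank-one matrices, for which $F=\sigma_1$. By (9) and uniform integrability, $\mathbb EF(Z+sX)\to\bar\nu(s)$. Letting $s\uparrow\theta$ gives $\liminf_n\mathbb E\langle\hat S,X\rangle\ge J$. Now use Lemma 1 with this set multiplied by $J$. ∎

For bounded priors, the failure in Theorem 1 is not caused by cancellations in the posterior mean.

**Corollary 1.** *Consider dominated signals with $\lambda_*\bar h<\kappa^{-2}$. For any $\lambda_n>0$ and any priors $Q_n$ supported in a Frobenius ball of fixed radius, a posterior sample $S$ satisfies $\mathbb E|\langle S,X\rangle|\to0$.*

*Proof.* Let $M\in\mathcal C_n$ take values in that ball. Subdifferentials are monotone, so $\langle M(Y),X\rangle\ge\langle M(Z),X\rangle$. The right side has second moment $O(1/(nm))$, by independence and domination. Together with the first inequality in (5) and with (6), this gives $\mathbb E|\langle M(Y),X\rangle|\to0$, uniformly in $M$.

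Let $S_1,S_2,\ldots$ be i.i.d. with law $Q_n$, and let $\Gamma_i$ be the arrival times of an independent unit-rate Poisson process. The $S_i$ that minimizes $\frac m2\|Y-\sqrt{\lambda_n}S_i\|^2+\ln\Gamma_i$ is a posterior sample [17]. Conditionally on $(S_i,\Gamma_i)_{i\ge1}$, it is an estimator in $\mathcal C_n$. ∎

## III. Error exponents and estimators outside the class

In this section the signals are Rademacher.

### A. Gaussian-likelihood estimators

**Theorem 4 (Exponent for all priors).** *For Rademacher signals and every $\theta>0$,*
$$
\frac{\big(\mathbb E(G-\theta)_+\big)^2}{2(1+\sqrt2\,\bar\gamma)^2\,\mathbb E[G^2\mathbf 1_{G>\theta}]}
\le\liminf_n\mathcal R_n\le\limsup_n\mathcal R_n\le5\,\mathbb E(G-\theta+2\bar\gamma+3)_+ .
$$
*For a fixed noise model, both bounds are $e^{-(1+o(1))\lambda_*/2}$ as $\lambda_*\to\infty$.*

*Proof idea.* Flip the coordinates of $v$ whose sign disagrees with that of $Y^{\mathsf T}u$, and rotate the noise accordingly. This preserves the law of the model, but moves the signal and the data in opposite directions. No monotone estimator can be accurate on both instances. Appendix C contains the complete argument.

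### B. Estimators that do better

Let $\omega_k=\int t^{2k}\mu(dt)$ and $\beta_k=\omega_k+\alpha\sum_{j=0}^{k-1}\omega_j\omega_{k-j}$. For an odd polynomial $\psi(t)=\sum_kc_kt^{2k+1}$, put $\beta(\psi)=\sum_kc_k\beta_k$. Define
$$
\Phi(\mu)=\sup\Big\{\beta(\psi)^2:\ \int\psi^2d\mu\le1\Big\}\in[1,\infty]. \tag{7}
$$
This is a variational form of a rectangular free Fisher information; compare [18].

**Theorem 5 (Unrestricted estimators).** *For Rademacher signals:*

1. *$\limsup_n\mathrm{MMSE}_n\le4/\sqrt{\lambda_*}$ for every noise model and every $\lambda_*$.*
2. *For a fixed noise model, with the convention $\ln0=-\infty$,*
$$
\limsup_{\lambda_*\to\infty}\frac1{\lambda_*}\ln\Big(\limsup_n\mathrm{MMSE}_n\Big)\le-\frac{\Phi(\mu)}2 .
$$
3. *$\Phi(\mu)>1$ whenever $\mu\ne\mu_{\rm G}$.*

The proof is in Appendix D. Using a polynomial of the data adapted to the noise is an idea from [5], and part 3 is a form of the free Cramér–Rao inequality. Theorem 4 supplies the converse. For *every* $\mu\neq\mu_{\rm G}$, the Gaussian likelihood loses a factor exponential in the SNR, and no prior removes this loss.

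## IV. Examples

*A nearly Gaussian noise.* For $L>2$, let
$$
\mu_L(dt)=(1-L^{-3})\,\mu_{\rm G}(dt)+2L^{-5}(L-t)\mathbf 1_{[0,L]}(t)\,dt. \tag{8}
$$
Take Haar singular vectors and the quantiles of $\mu_L$ as singular values. The support is $[0,L]$ and the second moment tends to $1$, so $\mu_L\to\mu_{\rm G}$ in Wasserstein-2 distance. In (2), $w(L^+)\le(L^2-4)^{-1}+L^{-3}$. Hence $\bar h\bar\gamma^2\to1$, and rescaling to unit variance does not change this product.

For Rademacher signals and $\theta=\tau L$, Theorem 5 gives a vanishing MMSE as $L\to\infty$, for every $\tau>0$. By Theorem 3, the best Gaussian-likelihood error tends to $1/2$ if $\tau<2/\pi$ and to $0$ if $\tau>2/\pi$. So the cost of the mismatch can approach its largest possible value, even with the best prior.

*Poisson noise.* The experiments in [1] use the law with rectangular R-transform $z/(1-z)$. Its moments satisfy $\omega_2=2+\alpha$ and $\omega_3-\omega_2^2=1+2\alpha$. Optimizing (7) over the span of the orthogonal polynomials $t$ and $t^3-\omega_2t$ gives
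$$
\Phi(\mu)\ge1+\frac{(\omega_2-1-\alpha)^2}{\omega_3-\omega_2^2}=1+\frac1{1+2\alpha}.
$$
At their value $\alpha=0.6$, the Bayes-optimal exponent for Rademacher signals is at least $16/11$ times the best mismatched one.

*Orthogonal noise.* A rectangular spike can create an informative outlier below the bulk [6]. Theorem 2 shows that no prior can profit from it. For instance, let $n=m$, let $Z$ be Haar orthogonal, and let the signals be spherical. The only nontrivial block of $Z^{\mathsf T}Y$ converges to $\left(\begin{smallmatrix}1&\theta\\0&1\end{smallmatrix}\right)$. Its singular values are $\sigma$ and $1/\sigma$, where $\sigma-1/\sigma=\theta$. Differentiating in $\theta$ gives the overlaps of the two singular pairs with $X$, namely $J=\sigma^2/(1+\sigma^2)$ and $J_-=-1/(1+\sigma^2)$. Using both pairs gives limiting error $\frac12(1-J^2-J_-^2)$, which is strictly below $\lim_n\mathcal R_n=\frac12(1-J^2)$.

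## V. Perspectives

For non-spherical signals and a general fixed noise, we have not determined the limit of $\mathcal R_n$ or its exact threshold. Combining the two couplings used here may give better bounds. The estimators behind Theorems 3–5 use exhaustive search, and we make no claim about efficient versions. Finally, message passing iterates need not belong to $\mathcal C_n$. It would be interesting to know whether the Gaussian AMP of [1] faces a similar barrier for all choices of its denoisers.

## References

[1] T. Fu, Y. Liu, J. Barbier, M. Mondelli, S. Liang and T. Hou, "Mismatched estimation of non-symmetric rank-one matrices corrupted by structured noise," arXiv:2302.03306.

[2] F. Pourkamali and N. Macris, "Mismatched estimation of rank-one symmetric matrices under Gaussian noise," arXiv:2107.08927.

[3] A. Guionnet, J. Ko, F. Krzakala and L. Zdeborová, "Estimating rank-one matrices with mismatched prior and noise: universality and large deviations," *Commun. Math. Phys.*, 2025.

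[4] J. Barbier, T. Hou, M. Mondelli and M. Sáenz, "The price of ignorance: how much does it cost to forget noise structure in low-rank matrix estimation?" arXiv:2205.10009.

[5] J. Barbier, F. Camilli, M. Mondelli and M. Sáenz, "Bayes-optimal limits in structured PCA, and how to reach them," arXiv:2210.01237.

[6] H. Chen, S. Liu and J. Ma, "Orthogonal approximate message passing with optimal spectral initializations for rectangular spiked matrix models," arXiv:2512.19334.

[7] Q. Chen, R. Skerk, J. Barbier, F. Camilli, J. Ma and H. Zhang, "Information-theoretic limits for rectangular spiked matrix models with rotationally invariant noise," arXiv:2610.16797.

[8] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, 2022.

[9] B. Tan, A. Yang and C. Rush, "Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs," arXiv:2608.07432.

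[10] A. Lapidoth, "Nearest neighbor decoding for additive non-Gaussian noise channels," *IEEE Trans. Inf. Theory*, 1996.

[11] R. Gribonval and M. Nikolova, "A characterization of proximity operators," *J. Math. Imaging Vision*, 2020, and "On Bayesian estimation and proximity operators," *Appl. Comput. Harmon. Anal.*, 2021.

[12] F. Benaych-Georges and R. R. Nadakuditi, "The singular values and vectors of low rank perturbations of large rectangular random matrices," *J. Multivariate Anal.*, 2012.

[13] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, 1965.

[14] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*. Springer, 2007.

[15] R. van Handel, "On the subgaussian comparison theorem," arXiv:2512.18588.

[16] N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali, "Kantorovich duality for general transport costs and applications," *J. Funct. Anal.*, 2017.

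[17] C. J. Maddison, D. Tarlow and T. Minka, "A\* sampling," *NeurIPS*, 2014.

[18] F. Benaych-Georges, "Rectangular random matrices, entropy, and Fisher's information," *J. Operator Theory*, 2009.

[19] L. Mirsky, "Symmetric gauge functions and unitarily invariant norms," *Quart. J. Math.*, 1960.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] Y. Fei and Y. Chen, "Achieving the Bayes error rate in synchronization and block models by SDP, robustly," *IEEE Trans. Inf. Theory*, 2020.

## Appendix A. Background on singular values

Let $a,b$ be vectors independent of $Z$, with $\|a\|\|b\|\to s\ge0$ in probability. Then, in probability,
$$
\sigma_1(Z+ab^{\mathsf T})\to\bar\nu(s),\qquad\sigma_i(Z+ab^{\mathsf T})\to\bar\gamma\quad\text{for each fixed }i\ge2. \tag{9}
$$
The first limit is [12, Thm. 2.8] for uniform directions and fixed strength. The directions are irrelevant by invariance of $Z$, and $\sigma_1$ is 1-Lipschitz in the strength. The second limit follows from the interlacing $\sigma_{i+1}(Z)\le\sigma_i(Z+ab^{\mathsf T})\le\sigma_{i-1}(Z)$, because each fixed $\sigma_j(Z)$ tends to $\bar\gamma$.

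Mirsky's inequality [19] states that $\sum_i|\sigma_i(A)-\sigma_i(B)|\le\sum_i\sigma_i(A-B)$.

Let $W$ be $n\times k$, $k\le n$, with i.i.d. $\mathcal N(0,1/n)$ entries, and let $g\sim\mathcal N(0,I_n/n)$. For any finite set $\mathcal A$ of unit vectors, the Chevet–Gordon inequalities [20, Chs. 7–8] give
$$
\mathbb E\max_{x\in\mathcal A}\|W^{\mathsf T}x\|\le\mathbb E\max_{x\in\mathcal A}\langle x,g\rangle+\sqrt{k/n},\qquad\mathbb E\sigma_k(W)\ge1-\sqrt{k/n}. \tag{10}
$$
Both functions of $W$ are 1-Lipschitz, so their deviations from their means tend to zero in probability.

## Appendix B. Sharpness of the threshold

We prove Theorem 3. At $z=\bar\gamma+1$ we have $w(z)\le1/(2\bar\gamma+1)<1/\bar\gamma$. Hence $D(z)<\bar\gamma^{-2}$ by (2). Since $D$ is decreasing,
$$
\bar\nu(\bar\gamma)\le\bar\gamma+1. \tag{11}
$$
Put $s=\bar\gamma/\kappa$. If $\tau<1/\kappa$, then eventually $s>\theta$, and Theorem 1 gives $\rho\le1/(s-\theta)\to0$. This proves part 1. Assume from now on that $\tau>1/\kappa$.

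### A. The postulated prior

Fix $p,q\in(0,1)$. Let $\mathcal A\subset\mathbb R^n$ consist of the indicator vectors of sets of size $\lfloor pn\rfloor$, centered and normalized to unit length. Define $\mathcal B\subset\mathbb R^m$ likewise with $q$. Let $\mathcal S=\{xy^{\mathsf T}:x\in\mathcal A,\,y\in\mathcal B\}$, and let $F$ be as in Lemma 1. Put
$$
a=\frac{H_{P_u}(p)H_{P_v}(q)}{\sqrt{p(1-p)q(1-q)}},\qquad
b=\frac{H_{\mathcal N(0,1)}(p)H_{\mathcal N(0,1)}(q)}{\sqrt{p(1-p)q(1-q)}}.
$$
The maximum of $\langle x,u\rangle$ over $\mathcal A$ selects the largest entries of $u$. Their empirical law, after scaling by $\sqrt n$, converges in expected Wasserstein-1 distance. So the mean of this maximum tends to $H_{P_u}(p)/\sqrt{p(1-p)}$. The analogous limits hold for $v$ and for Gaussian vectors. The pair $(x,y)$ best aligned with $(u,v)$ is independent of $Z$, and $\mathbb EZ=0$. Therefore
$$
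\liminf_n\mathbb EF(Z+\theta X)\ge\theta a. \tag{12}
$$

### B. The maximum under pure noise

Let $\delta=2/\bar\gamma<1$ and $k=\lfloor\delta n\rfloor$. Markov's inequality gives $\mu([\sqrt{\bar\gamma},\infty))\le1/\bar\gamma$. Hence $\sigma_{k+1}(Z)\le\sqrt{\bar\gamma}$ with probability tending to one. Write $Z$ with Haar singular vectors, and let $\Pi,\Pi'$ project on the first $k$ left and right ones. On that event,
$$
F(Z)\le\sigma_1(Z)\max_{x\in\mathcal A}\|\Pi x\|\,\max_{y\in\mathcal B}\|\Pi'y\|+\sqrt{\bar\gamma}.
$$
We may realize $\Pi$ as the projector on the range of $W$. Then $\|\Pi x\|\le\|W^{\mathsf T}x\|/\sigma_k(W)$, and (10) gives
$$
\max_{x\in\mathcal A}\|\Pi x\|\le\frac{H_{\mathcal N(0,1)}(p)/\sqrt{p(1-p)}+\sqrt\delta}{1-\sqrt\delta}+o_{\mathbb P}(1).
$$
The same bound with $q$ holds for $\Pi'$, as $k/m\le\delta$. Since $|F(Z)|\le\sigma_1(Z)$ is uniformly integrable,
$$
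\limsup_n\mathbb EF(Z)\le\bar\gamma(b+\eta), \tag{13}
$$
where $\eta\to0$ as $\bar\gamma\to\infty$.

### C. Combining the bounds

The function $F$ is convex and 1-Lipschitz. By (6) and Jensen's inequality, $\mathbb EF(Z+sX)\le\mathbb EF(Z)+\|R\|_{L^2}$. By (11), $\limsup_n\|R\|_{L^2}\le1$. Inserting this, (12) and (13) in (4) yields
$$
\liminf_n\mathbb E\langle\hat S,X\rangle\ge\frac{\theta a-\bar\gamma(b+\eta)-1}{\theta-\bar\gamma/\kappa}\longrightarrow\zeta:=\frac{\tau a-b}{\tau-1/\kappa}.
$$
By (3), $\sup_{p,q}a/b=\kappa>1/\tau$, so we can choose $p,q$ with $\zeta>0$. Lemma 1, applied to $\zeta\mathcal S$, bounds the limiting error by $\frac12(1-\zeta^2)$. This proves part 2.

For laws with two atoms, let $p,q$ be the masses of the positive atoms. Then $a=1$ and $b=1/\kappa$, so $\zeta=1$. This proves part 3.

Finally, use the rescaled laws (8) with $\lambda_*=c/\bar h$. Since $\bar h\bar\gamma^2\to1$, we have $\tau=\sqrt c>1/\kappa$, and part 2 applies. ∎

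## Appendix C. Computation of the mismatched exponent

We prove Theorem 4. For an odd polynomial $\psi$, write $\psi(Z)=\sum_kc_k(ZZ^{\mathsf T})^kZ$ and $\varsigma^2=\int\psi^2d\mu$. Given $(u,v)$, each of the vectors $\psi(Z)v$ and $\psi(Z)^{\mathsf T}u$ is rotationally invariant. Their squared norms tend in probability to $\alpha\varsigma^2$ and $\varsigma^2$. Thus, in probability and in Wasserstein-2 distance,
$$
\frac1n\sum_i\delta_{nu_i(\psi(Z)v)_i}\to\mathcal N(0,\alpha\varsigma^2),\qquad
\frac1m\sum_j\delta_{mv_j(\psi(Z)^{\mathsf T}u)_j}\to\mathcal N(0,\varsigma^2). \tag{14}
$$

### A. Lower bound

Let $z=Z^{\mathsf T}u$ and $I=\{j:mv_jz_j<-\theta\}$. Obtain $v',z'$ from $v,z$ by changing the signs of the coordinates in $I$. Let $O$ be the rotation that takes $z$ to $z'$ in a plane containing both, and fixes the orthogonal complement of that plane. Take $O$ to be the identity if $z'=z$. If the angle is $\varphi$, then $\|O-I_m\|^2=4(1-\cos\varphi)$. So, for $z\ne0$,
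$$
\|O-I_m\|=\sqrt2\,\|z'-z\|/\|z\|.
$$
Set $X'=uv'^{\mathsf T}$ and $Y'=\theta X'+ZO^{\mathsf T}$.

We claim that $(X',Y')$ has the law of $(X,Y)$. Write $Z=Z_0V^{\mathsf T}$ with $V$ an independent Haar matrix, and condition on $(u,Z_0)$. Then $z=VZ_0^{\mathsf T}u$ is uniform on a sphere and independent of $v$. On each event $\{I=I_0\}$, the map $(v,z)\mapsto(v',z')$ is a fixed sign change. This sign change preserves both the law of $(v,z)$ and that event. Hence $(v',z')$ has the law of $(v,z)$. Given $(v,z)$, the matrix $V$ is uniform among the orthogonal matrices taking $Z_0^{\mathsf T}u$ to $z$. So $OV$ is uniform among those taking it to $z'$. Thus $(v',OV)$ has the law of $(v,V)$, which proves the claim.

Since $Y^{\mathsf T}u=\theta v+z$ and $Y'^{\mathsf T}u=\theta v'+z'$, (14) gives, in probability,
$$
\langle X'-X,Y'-Y\rangle=-\frac4m\sum_j(-mv_jz_j-\theta)_+\to-4\,\mathbb E(G-\theta)_+ . \tag{15}
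$$
On $I$ we have $|z_j|>\theta|v_j|$, so $\theta\|v'-v\|\le\|z'-z\|$. Using (14) again,
$$
\|Y'-Y\|\le\Big(1+\frac{\sqrt2\,\sigma_1(Z)}{\|z\|}\Big)\|z'-z\|\to2(1+\sqrt2\,\bar\gamma)\sqrt{\mathbb E[G^2\mathbf 1_{G>\theta}]}. \tag{16}
$$
We always have $\|X'-X\|\le2$ and $\|Y'-Y\|\le2\theta+2\sqrt2\,\sigma_1(Z)$. By uniform integrability, (15) holds in mean, and the limit in (16) bounds $\limsup_n\|Y'-Y\|_{L^2}$.

For any $M\in\mathcal C_n$ with finite error, monotonicity and Cauchy–Schwarz give
$$
0\le\mathbb E\langle M(Y')-M(Y),Y'-Y\rangle
\le\mathbb E\langle X'-X,Y'-Y\rangle+2\sqrt{2\,\mathrm{MSE}_n(M)}\;\|Y'-Y\|_{L^2}.
$$
Substituting (15) and (16) proves the lower bound.

### B. Upper bound

The counting argument is of the kind used for exponential rates in $\mathbb Z_2$ synchronization [21]. Call $xy^{\mathsf T}$ *binary* if $x\in\{\pm n^{-1/2}\}^n$ and $y\in\{\pm m^{-1/2}\}^m$. Write
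$$
d=x-u,\quad e=y-v,\quad r^2=\|d\|^2+\|e\|^2,\quad\Delta=xy^{\mathsf T}-X=dv^{\mathsf T}+ue^{\mathsf T}+de^{\mathsf T}.
$$
Replacing $(x,y)$ by $(-x,-y)$ if necessary, we always take $r\le2$. Since $\|\Delta\|^2=r^2-\frac12\|d\|^2\|e\|^2$,
$$
r^2/2\le r^2(1-r^2/8)\le\|\Delta\|^2\le r^2. \tag{17}
$$

**Lemma 4.** *Fix $t\in\mathbb R$ and an odd polynomial $\psi$ with $\varsigma\le1$. With probability tending to one, every binary matrix with*
$$
\tfrac t2\,r^2\le\langle d,\psi(Z)v\rangle+\langle e,\psi(Z)^{\mathsf T}u\rangle \tag{18}
$$
*satisfies $r^2\le9\,\mathbb E(G-t+1)_+$.*

*Proof.* Subtract $\frac{t-1}2r^2$ from both sides. Maximize the right side over $d_i\in\{0,-2u_i\}$ and $e_j\in\{0,-2v_j\}$. This gives
$$
r^2\le\frac4n\sum_i\big(-nu_i(\psi(Z)v)_i-t+1\big)_++\frac4m\sum_j\big(-mv_j(\psi(Z)^{\mathsf T}u)_j-t+1\big)_+ .
$$
Both variances in (14) are at most one. So the right side converges in probability to a number at most $8\,\mathbb E(G-t+1)_+$. ∎

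Let $\hat X$ be any binary maximizer of $\langle S,Y\rangle$, and work on the event $\sigma_1(Z)\le K:=\bar\gamma+1$. We have $\langle\Delta,Y\rangle\ge0$, $\langle\Delta,X\rangle=-\frac12\|\Delta\|^2$ and $\operatorname{rank}\Delta\le2$. Therefore
$$
\tfrac\theta2\|\Delta\|^2\le\langle\Delta,Z\rangle\le\sqrt2\,K\|\Delta\|.
$$
By (17), $r\le4K/\theta$. Together with $r\le2$, this gives $\theta r^2/8\le K$. Also $|d^{\mathsf T}Ze|\le Kr^2/2$. So the first inequality above and (17) imply (18), with $\psi$ the identity and $t=\theta-2K$. With probability tending to one, every maximizer thus satisfies
$$
\|\hat X-X\|^2\le9\,\mathbb E(G-\theta+2\bar\gamma+3)_+ . \tag{19}
$$
The loss is bounded, so Lemma 1 gives the upper bound.

The last assertion of Theorem 4 holds because $\mathbb E(G-x)_+$ and $\mathbb E[G^2\mathbf 1_{G>x}]$ are both $e^{-(1+o(1))x^2/2}$ as $x\to\infty$. ∎

## Appendix D. Proofs for unrestricted estimators

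We prove the three parts of Theorem 5 in order.

### A. A bound that is uniform in the noise

Choose the binary matrix $xy^{\mathsf T}$ that minimizes $\|Y^{\mathsf T}x-\theta y\|$. Fix $\varepsilon>0$ and $B>4(1+\varepsilon)$. With probability tending to one, the minimum is at most $\|Z^{\mathsf T}u\|\le1+\varepsilon$.

Condition on $(u,v)$ and fix a pair $(x,y)$. Put $f=\theta(y-\langle x,u\rangle v)$, so that $Y^{\mathsf T}x-\theta y=Z^{\mathsf T}x-f$. Suppose $\|f\|\ge B$ and $\|Z^{\mathsf T}x-f\|\le1+\varepsilon$. Then the rotationally invariant vector $Z^{\mathsf T}x$ is nonzero and lies within angle $\varphi=\arcsin((1+\varepsilon)/B)$ of $f$. A spherical cap of this angle has measure at most $\sin^{m-1}\varphi$.

There are at most $4^m$ pairs, and $4^m\sin^{m-1}\varphi\to0$. So, with probability tending to one, the minimizer has $\|f\|<B$. In that case
$$
\tfrac12\|xy^{\mathsf T}-X\|^2=1-\langle x,u\rangle\langle y,v\rangle=\langle y,f\rangle/\theta\le B/\theta .
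$$
The loss is bounded, and $B$ can be taken arbitrarily close to $4$. This proves part 1.

### B. A better exponent

Fix $\psi$ with $\varsigma\le1$ and $\beta:=\beta(\psi)>0$. Below, constants depend only on $\psi,\bar\gamma,\alpha$. The notation $o_\theta(1)$ denotes a quantity bounded by a deterministic function of $\theta$ that vanishes as $\theta\to\infty$. For each fixed large $\theta$, all statements hold with probability tending to one as $n\to\infty$.

The function
$$
\mathcal V(A)=\sum_k\frac{c_k}{2k+2}\operatorname{Tr}(AA^{\mathsf T})^{k+1}
$$
has gradient $\psi(A)$. Let $\hat X$ be as in Appendix C, with ties broken by a fixed rule. Let $\tilde X$ minimize $\mathcal V(Y-\theta S)$ over the binary $S$ with $\|S-\hat X\|\le\theta^{-2}$.

By (19), $X$ is feasible for large $\theta$. So $\Delta=\tilde X-X$ has $\|\Delta\|\le2\theta^{-2}$. By (17), the corresponding $d,e$ have at most a fraction $\epsilon=2\theta^{-4}$ of nonzero entries. Expanding the polynomial $\mathcal V$ gives
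$$
0\ge\mathcal V(Z-\theta\Delta)-\mathcal V(Z)=-\theta\langle\psi(Z),\Delta\rangle+\tfrac{\theta^2}2\mathcal H(\Delta)+O(\theta^3\|\Delta\|^3). \tag{20}
$$
The constant in the remainder does not depend on $n$. Indeed, a trace with $j\ge3$ factors $\theta\Delta$ or $\theta\Delta^{\mathsf T}$ is at most $(\theta\|\Delta\|)^j$ times a power of $\sigma_1(Z)$, and $\theta\|\Delta\|\le1$. With $A_j=(ZZ^{\mathsf T})^j$, $B_j=(Z^{\mathsf T}Z)^j$ and $C_j=A_jZ$, the quadratic term is
$$
\mathcal H(\Delta)=\sum_kc_k\Big[\sum_{j=0}^k\langle\Delta,A_j\Delta B_{k-j}\rangle+\sum_{j=0}^{k-1}\langle\Delta,C_j\Delta^{\mathsf T}C_{k-1-j}\rangle\Big].
$$

Let $E$ range over the subspaces spanned by $u$ and $\lfloor\epsilon n\rfloor$ coordinate vectors. Let $E'$ range over those spanned by $v$ and $\lfloor\epsilon m\rfloor$ coordinate vectors. Put $\omega_0'=1$ and $\omega_j'=\alpha\omega_j$ for $j\ge1$. We claim that, for the finitely many relevant $j$, uniformly over $E,E'$ and over unit vectors $a,a'\in E$ and $b,b'\in E'$,
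$$
a^{\mathsf T}A_ja'=\omega_j\langle a,a'\rangle+o_\theta(1),\qquad
b^{\mathsf T}B_jb'=\omega_j'\langle b,b'\rangle+o_\theta(1),\qquad
a^{\mathsf T}C_jb=o_\theta(1). \tag{21}
$$
To see this, condition on $u,v$ and the singular values, with $\sigma_1(Z)\le\bar\gamma+1$. For fixed vectors, the conditional means of the three forms converge uniformly to the stated main terms. By concentration on the sphere and polarization, a deviation larger than $\eta$ has probability at most $Ce^{-c\eta^2n}$. The unit spheres of the spaces $E$ have $1/4$-nets of total size at most $\binom n{\lfloor\epsilon n\rfloor}9^{\epsilon n+1}$, and similarly for $E'$. The norm of a bilinear form is at most twice its largest absolute value on such nets. A union bound over pairs of net points, with $\eta=C'\sqrt{\epsilon\ln(1/\epsilon)}$, proves (21).

The column and row spaces of $\Delta$ lie in some $E$ and $E'$. Since (21) controls the compressions to these spaces in operator norm,
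$$
\mathcal H(\Delta)=\Big(\sum_kc_k\sum_{j=0}^k\omega_j\omega'_{k-j}+o_\theta(1)\Big)\|\Delta\|^2=(\beta+o_\theta(1))\|\Delta\|^2.
$$
We also have $\theta\|\Delta\|=o_\theta(1)$, $\|\Delta\|^2=(1+o_\theta(1))r^2$ and $d^{\mathsf T}\psi(Z)e=O(r^2)$. Hence (20) implies (18) with a deterministic $t=\theta(\beta-o_\theta(1))$. Lemma 4 and boundedness of the loss give
$$
\limsup_n\mathrm{MSE}_n(\tilde X)\le e^{-(\beta^2-o_\theta(1))\lambda_*/2}.
$$
Taking the supremum over $\psi$ proves part 2.

### C. Strictness

The Marchenko–Pastur moments are determined by $\omega_0=1$ and the recursion
$$
\omega_{k+1}=\omega_k+\alpha\sum_{j=0}^{k-1}\omega_j\omega_{k-j},\qquad k\ge0.
$$
A compactly supported law on $[0,\infty)$ is determined by its even moments. So $\mu\ne\mu_{\rm G}$ implies $\beta_k\ne\omega_{k+1}$ for some $k$. For $\psi(t)=t+\varepsilon t^{2k+1}$,
$$
\frac{\beta(\psi)^2}{\int\psi^2d\mu}=1+2\varepsilon(\beta_k-\omega_{k+1})+O(\varepsilon^2).
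$$
This exceeds $1$ for small $\varepsilon$ of the appropriate sign, which proves part 3. ∎
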